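# The critical width for near best interpolation by threshold neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Lin and Xu asserted that a sufficiently wide sigmoidal network on an interval can interpolate a continuous function at given nodes with at most five times the error of the best network of the same width. We study the smallest factor possible in such a statement. For the threshold activation on $[0,1]^d$, with $d\ge2$ fixed, we prove that for every set of $n$ nodes and every width $L$ the factor is at least $c_d\max\{1,\sqrt{n/L^{1/d}}\}$. For $L\ge 2n$ this is sharp up to a logarithm of $L$, and the factor is bounded once also $L\ge n^{d+\varepsilon}$ with $\varepsilon>0$ fixed. So the critical width is $n^{d+o(1)}$, wherever the nodes lie. On an interval, the best factor for the threshold activation is exactly $2$ when $n\ge3$ and $L>4n$. For the logistic activation no finite factor exists at any width, provided there are at least two nodes and one is interior.

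*Keywords:* Neural networks; Best approximation; Interpolation; Lower bounds; Discrepancy

## 1. Introduction

A single hidden layer feed-forward neural network (SLFN) of width $L$ is a function

$$N(x)=\sum_{i=1}^{L}c_i\,\sigma(w_i\cdot x+\theta_i),\qquad x\in\mathbb R^d,\tag{1}$$

where $c_i,\theta_i\in\mathbb R$ and $w_i\in\mathbb R^d$. The activation $\sigma$ is called sigmoidal if it tends to $0$ at $-\infty$ and to $1$ at $+\infty$. Two standard examples are the logistic function $1/(1+e^{-t})$ and the threshold function $H$, which equals $1$ for $t\ge0$ and $0$ for $t<0$.

Such networks approximate every continuous function on a compact set [5], and $n$ neurons suffice to fit $n$ samples [15,17]. Both facts have quantitative forms. Rates of approximation and their sharpness are studied in [8,9,16], and the number of neurons needed for interpolation in [10,17].

Cao, Lin and Xu [2] asked for both properties in one network. Their Theorem 1 concerns a bounded sigmoidal $\sigma$ and a set $X\subset[0,1]$ of nodes with separation radius $q_X=\frac12\min_{i\ne j}|x_i-x_j|$. It states that for $L=\lceil 6(1+\sup|\sigma|)/q_X\rceil$, every continuous $f$ has an interpolating SLFN of width $L$ whose error is at most five times the best error at width $L$. The proof applies a duality lemma from [14] to the set of networks of width $L$. That lemma requires a linear space, and this set is not one. Indeed, we shall see that the statement is false for the logistic function. It is true for the threshold function, with $2$ in place of $5$ and with no dependence on $q_X$.

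The distinctive feature of the statement is that the interpolant and its competitors have the same width. If $n$ additional threshold neurons are allowed, a factor $2$ is immediate in every dimension. With equal widths, room for these neurons has to be found inside a nearly optimal network. This leads to the question of the present paper: how wide must a threshold network in $d$ variables be before interpolation at $n$ nodes costs only a constant factor?

The one-dimensional case suggests a width of order $n$, or $q_X^{-d}$ for evenly spread nodes. We prove that a width of order at least $n^d$ is necessary for every node set, and that $n^{d+\varepsilon}$ is sufficient for each fixed $\varepsilon>0$ and $n$ large. For evenly spread nodes the necessary width is thus of order $q_X^{-d^2}$. We also determine the power of $n$ that is lost at smaller polynomial widths. We know of no earlier estimates of this factor in several variables.

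The closest earlier work lies in geometric discrepancy. Alexander [1], and later Chazelle, Matoušek and Sharir [3], proved lower bounds for the half-space discrepancy of separated points by averaging over half-spaces of all directions. Our key estimate has the same order as theirs, but their results do not apply here. Duality turns the points of the cube into half-spaces from a limited cone of directions, and the dual points of the competing network may cluster and carry real weights. We handle this with test functions built from Blaschke-type factors, a device familiar from interpolation in Hardy spaces [7]. Our upper bounds use Matoušek's theorem [11], which was brought to neural networks in [9,16], and random choices along a matching with few crossings, an idea of Matoušek, Welzl and Wernisch [13].

Section 2 states the results and Section 3 discusses what remains open. All proofs are in the Appendix.

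## 2. Main results

Let $Q=[0,1]^d$, and let $\|\cdot\|$ be the supremum norm on $Q$. For vectors, $|\cdot|$ denotes the maximum norm. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

Let $\Phi_{\sigma,L}$ be the set of all SLFNs (1), with no restriction on the parameters, and put

$$E_{\sigma,L}(f)=\inf_{N\in\Phi_{\sigma,L}}\|f-N\|.$$

Let $X\subset Q$ be a set of $n$ nodes. Call $K\ge0$ *admissible* if for every $f\in C(Q)$ there is $N\in\Phi_{\sigma,L}$ with

$$N(x)=f(x)\quad(x\in X),\qquad \|f-N\|\le K\,E_{\sigma,L}(f).\tag{2}$$

Let $\Lambda_{\sigma,L}(X)$ be the infimum of the admissible numbers, or $\infty$ if there is none. Theorem 1 of [2] claims that $5$ is admissible for $d=1$ and the width given above. When $\sigma=H$ we omit the subscript $\sigma$. Throughout, we write

$$\kappa=\frac{n}{L^{1/d}}.$$

Our main result is the following lower bound.

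**Theorem 1.** *Let $d\ge2$. For every set $X\subset Q$ of $n$ nodes and every $L\ge1$,*

$$\Lambda_L(X)\ge \max\{1,\,c\sqrt\kappa\}.$$

The next theorem shows that it is nearly attained, again for every node set.

**Theorem 2.** *Let $d\ge2$ and $L\ge2n$. For every set $X\subset Q$ of $n$ nodes,*

$$\Lambda_L(X)\le C\min\left\{n^{\frac12-\frac1{2d}},\ \frac{\log L}{\log\bigl(1+\sqrt{(\log L)/\kappa}\bigr)}\right\}.\tag{3}$$

*In particular, $\Lambda_L(X)\le C\bigl(\sqrt{\kappa\log L}+\log L\bigr)$.*

Together they locate the critical width.

**Corollary 1.** *Let $d\ge2$. The following statements hold uniformly over all sets $X\subset Q$ of $n$ nodes.*

(i) *If $\Lambda_L(X)\le K$, then $L\ge cK^{-2d}n^d$.*

(ii) *If $0<\varepsilon\le1$ and $L\ge\max\{2n,n^{d+\varepsilon}\}$, then $\Lambda_L(X)\le C/\varepsilon$.*

(iii) *If $1<\gamma\le d$ is fixed and $L=\lceil n^\gamma\rceil$, then $\Lambda_L(X)=n^{\frac12-\frac{\gamma}{2d}+o(1)}$ as $n\to\infty$.*

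(iv) *If $2n\le L\le An$, then $cA^{-\frac1{2d}}n^{\frac12-\frac1{2d}}\le\Lambda_L(X)\le Cn^{\frac12-\frac1{2d}}$.*

Theorem 1 rests on an explicit network from which even a small fraction of the neurons cannot be spared. The hyperplane of a neuron with $w_i\neq0$ is $\{x:w_i\cdot x+\theta_i=0\}$. We speak of a *corner neuron* if this hyperplane is $\{x:z\cdot x=1\}$ with $z\in(2,5)^d$. Such a hyperplane meets $Q$ only where $x_1+\dots+x_d<\frac12$.

**Proposition 1.** *Let $d\ge2$, and let $P\subset[3,4]^d$ consist of $L$ points at mutual distances at least $\delta=\frac13L^{-1/d}$. Put*

$$G(x)=\sum_{p\in P}H(p\cdot x-1).\tag{4}$$

*If $1\le k\le L$ and $N\in\Phi_L$ has at most $L-k$ corner neurons, then*

$$\|G-N\|\ge c\sqrt{k/L^{1/d}}.$$

In particular, this error is unavoidable when $G$ is replaced by any network of width $L-k$, even if all parameters are chosen afresh.

On an interval the best constant can be found exactly.

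**Theorem 3.** *Let $d=1$, $n\ge3$ and $L>4n$. Then $\Lambda_L(X)=2$ for every set $X\subset[0,1]$ of $n$ nodes.*

The width prescribed in [2] for $H$ is at least $24(n-1)$, so Theorem 3 covers it when $n\ge3$.

Finally we explain why the threshold function is the natural setting. A *zigzag of length $m$* for $g:\mathbb R\to\mathbb R$ is a sequence $t_0<\dots<t_m$ for which the differences $g(t_j)-g(t_{j-1})$ are nonzero and alternate in sign. Call $\sigma$ *tame* if, for each $L$, the zigzags of univariate networks of width $L$ have bounded length.

By the monotonicity theorem and uniform finiteness [6, Chapter 3], every continuous function definable in an o-minimal expansion of the real field is tame. This includes the ramp function and, by Wilkie's theorem [18], the logistic function.

**Theorem 4.** *Let $d\ge1$ and let $\sigma$ be continuous, sigmoidal and tame. If $X\subset Q$ has at least two nodes, one of which is interior to $Q$, then $\Lambda_{\sigma,L}(X)=\infty$ for every $L\ge1$.*

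Hence Theorems 1 and 2 of [2] fail for the logistic function, and no change of the constant or of the common width repairs them. This does not contradict the Jackson-type corollaries of [2], which compare the error with a modulus of continuity.

## 3. Conclusions

For threshold networks, near best interpolation at equal width is governed by the number of nodes and the dimension. The position of the nodes changes neither the critical exponent $d$ nor the power of $n$ lost below it. For continuous tame sigmoids the property fails at every width, under the mild condition on $X$ in Theorem 4.

Our bounds for $d\ge2$ do not settle everything. They differ by a factor of order at most $\sqrt{\log L}$ when $\kappa\ge\log L$, and at most $\log L$ otherwise. In particular, we do not decide whether $\Lambda_L(X)$ is bounded when $L$ is a constant multiple of $n^d$. We also give no upper bound for $n\le L<2n$.

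## Appendix A

### A.1. A normal form

**Lemma 1.** *Let $f\in C(Q)$, $N\in\Phi_L$ and $e=\|f-N\|$. There are an interior point $o$ of $Q$ and a function*

$$\widetilde N=c_0+\sum_{i=1}^m c_iH(\ell_i),\qquad m\le L,$$

*with the following properties.*

(a) *The $\ell_i$ are distinct affine functions with $\ell_i(o)=1$. Their zero sets are hyperplanes of $N$ that meet the interior of $Q$.*

(b) *$\widetilde N=N$ on $Q$ outside the hyperplanes of $N$.*

(c) *$\|f-\widetilde N\|\le e$, and $0<|c_i|\le2e$ for $1\le i\le m$.*

**Proof.** Choose $o$ on no hyperplane of $N$. Outside its hyperplane, each neuron with $w_i\ne0$ equals $H(\ell)$ or $1-H(\ell)$ for an affine $\ell$ with $\ell(o)=1$. If the hyperplane misses the interior of $Q$, then $H(\ell)=1$ on $Q$. Collecting terms and discarding zero coefficients gives (a) and (b).

For $x\in Q$ put $x_t=(1-t)x+to$. Since $\ell(x_t)=(1-t)\ell(x)+t$, for small $t>0$ the point $x_t$ lies on none of the hyperplanes, and $H(\ell(x_t))=H(\ell(x))$. Thus $\widetilde N(x)=\lim_{t\downarrow0}N(x_t)$, and the continuity of $f$ gives $\|f-\widetilde N\|\le e$.

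At an interior point that lies on the $i$th hyperplane and on no other, $\widetilde N$ has a jump of size $|c_i|$. Since $f$ is continuous, $|c_i|\le2e$. ∎

Lemma 1 gives $\|f-c_0\|\le(2L+1)e$. Therefore $E_L(f)=0$ only for constant $f$, and constants belong to $\Phi_1$. It follows that $\Lambda_L(X)\ge1$, and that in upper bounds we may assume $E_L(f)>0$.

### A.2. Isolated hyperplanes

Let $Z\subset\mathbb R^d$ be finite and $h>0$. Call $p\in Z$ *$h$-isolated* if

$$\#\{z\in Z\setminus\{p\}:|z-p|\le r\}\le(r/h)^d\qquad\text{for all }r>0.\tag{5}$$

In particular, all other points of $Z$ are at distance at least $h$ from $p$. We write $\widehat F(\xi)=\int F(q)e^{-i\xi\cdot q}\,dq$.

**Lemma 2.** *If $p\in Z$ is $h$-isolated, there is a smooth function $F_p:\mathbb R^d\to\mathbb C$ with the following properties.*

(a) *$F_p(p)=1$, and $F_p=0$ on $Z\setminus\{p\}$.*

(b) *$\widehat{F_p}$ is continuous, decays exponentially, and vanishes outside $[0,\infty)^d$.*

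(c) *For every derivative $\partial^\alpha$ of order $r$ with $0\le r\le d+1$,*

$$|\partial^\alpha F_p(q)|\le Ch^{-r}(1+|q-p|/h)^{-3d}.$$

**Proof.** By translation and dilation we may take $p=0$ and $h=1$. Below, $z$ runs over $Z\setminus\{0\}$. By (5), the $m$th nearest of these points has $|z|\ge m^{1/d}$, so

$$\sum_z|z|^{-d-1}\le C.\tag{6}$$

For each $z$ choose an index $j=j(z)$ with $|z_j|=|z|$, and set

$$\epsilon_z=|z|^{-d},\qquad b_z(q)=\frac{q_j-z_j}{q_j-z_j+i\epsilon_z},\qquad B=\prod_zb_z.$$

Then $|b_z|\le1$ on $\mathbb R^d$ and $b_z(z)=0$. Also $|b_z(0)|^{-2}=1+|z|^{-2d-2}$, so $|B(0)|\ge c$ by (6). With $T=3d+2d(d+1)$, define

$$F_0(q)=\frac{B(q)}{B(0)}\prod_{j=1}^d(1-iq_j)^{-T}.$$

Property (a) is clear. The function $F_0$ is a product of integrable rational functions of the separate variables $q_j$, with all poles in the open lower half-plane. So (b) follows from the residue theorem.

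To prove (c), note that $b_z$ depends only on $q_j$, $j=j(z)$, and that for $1\le r\le d+1$,

$$|\partial_j^{\,r}b_z(q)|=\frac{r!\,\epsilon_z}{|q_j-z_j+i\epsilon_z|^{r+1}}.$$

If $|z|>2|q|$, then $|q_j-z_j|\ge|z|/2$, and this quantity is at most $C|z|^{-d-1}$. There are at most $(2|q|)^d$ other points $z$, and for each of them it is at most $r!\,\epsilon_z^{-r}\le r!\,(2|q|)^{dr}$. With (6), we obtain

$$\sum_z|\partial_{j(z)}^{\,r}b_z(q)|\le C(1+|q|)^{2dr}.\tag{7}$$

Now expand a derivative of $B$ of order $r$ by the product rule. Group the terms according to the partition of the $r$ differentiations into blocks that fall on a common factor. The undifferentiated factors have modulus at most $1$. Applying (7) to each block bounds the derivative by $C(1+|q|)^{2dr}$.

Finally, $\prod_j(1-iq_j)^{-T}$ and its derivatives of order at most $d+1$ are bounded by $C(1+|q|)^{-T}$. The choice of $T$ gives (c). ∎

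Let $\Delta=\{y\in[0,\infty)^d:y_1+\dots+y_d=1\}$, with the measure $dy=dy_1\cdots dy_{d-1}$.

**Lemma 3.** *Let $0<h\le1$, let $Z\subset\mathbb R^d$ have at most $h^{-d}$ points, and let $c_z$ $(z\in Z)$ be real numbers with $|c_z|\le A$. Suppose that*

$$U(y,s)=\sum_{z\in Z}c_zH(z\cdot y-s)$$

*satisfies $|U(y,s)|\le A$ for almost all $(y,s)\in\Delta\times[1,\infty)$. Let $S\subset Z\cap[3,4]^d$ consist of $k\ge1$ points that are $h$-isolated in $Z$ and have coefficient $1$. Then $A\ge c\sqrt{kh}$.*

**Proof.** Put $F=\sum_{p\in S}F_p$. By Lemma 2(a),

$$\sum_{z\in Z}c_zF(z)=k.\tag{8}$$

The points of $S$ are at mutual distances at least $h$. Hence the function $\sum_{p\in S}(1+|q-p|/h)^{-3d}$ is bounded by $C$, and its integral is at most $Ckh^d$. With $D=\partial_1+\dots+\partial_d$, Lemma 2(c) gives

$$\|D^rF\|_{L^2(\mathbb R^d)}^2\le Ckh^{d-2r},\qquad0\le r\le d+1.\tag{9}$$

For $y\in\Delta$ and $s\in\mathbb R$ define

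$$\varphi(y,s)=\frac1{(2\pi)^d}\int_0^\infty\widehat F(\tau y)\,\tau^{d-1}e^{i\tau s}\,d\tau,\qquad\psi=\partial_s\varphi.$$

The substitution $\xi=\tau y$ parametrizes $[0,\infty)^d$, with $d\xi=\tau^{d-1}d\tau\,dy$. By Lemma 2(b) and Fourier inversion,

$$F(q)=\int_\Delta\varphi(y,q\cdot y)\,dy.\tag{10}$$

We need two estimates for $\psi$. First, Plancherel's theorem, the Cauchy–Schwarz inequality and (9) give

$$\begin{aligned}
\int_\Delta\int_{\mathbb R}|\psi|^2\,ds\,dy
&=C\int_{[0,\infty)^d}|\widehat F(\xi)|^2(\xi_1+\dots+\xi_d)^{d+1}\,d\xi\\
&\le C\|F\|_{L^2}\|D^{d+1}F\|_{L^2}\le Ck/h.
\end{aligned}\tag{11}$$

Second, fix $y\in\Delta$. Let $g_y$ be the density of the image of the measure $D^dF(q)\,dq$ under the map $q\mapsto q\cdot y$. Its Fourier transform is $\widehat{D^dF}(\tau y)=(i\tau)^d\widehat F(\tau y)$, which vanishes for $\tau<0$ by Lemma 2(b). So $\psi(y,\cdot)=(2\pi i)^{1-d}g_y$. For every measurable $J\subset\mathbb R$ we therefore have

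$$\int_J|\psi(y,s)|\,ds\le\int_{\{q:\,q\cdot y\in J\}}|D^dF(q)|\,dq.\tag{12}$$

Take $J=\mathbb R\setminus[1,6]$. If $q\cdot y\in J$ and $p\in[3,4]^d$, then $|q-p|\ge|(q-p)\cdot y|\ge2$. Thus (12) and Lemma 2(c) yield

$$\int_J|\psi(y,s)|\,ds\le Ckh^{-d}\int_{|q|\ge2}(|q|/h)^{-3d}\,dq\le Ckh^{2d}.\tag{13}$$

By (12), $\psi(y,\cdot)$ is integrable, uniformly in $y$. By the Riemann–Lebesgue lemma, $\varphi(y,s)\to0$ as $s\to-\infty$. Hence

$$\varphi(y,z\cdot y)=\int_{\mathbb R}H(z\cdot y-s)\psi(y,s)\,ds,$$

and (8) and (10) become

$$k=\int_\Delta\int_{\mathbb R}U(y,s)\psi(y,s)\,ds\,dy.$$

For $s\in[1,6]$ we use $|U|\le A$ and (11). For $s\in J$ we use $|U|\le Ah^{-d}$ and (13). Since $kh^d\le1$, the result is

$$k\le CA\sqrt{k/h}+CAkh^d\le CA\sqrt{k/h}.$$

This proves the lemma. ∎

### A.3. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** We first find many isolated points of $P$. Let $W$ be the set of all $z$ for which $\{x:z\cdot x=1\}$ is a hyperplane of $N$. Then $\#W\le L$, and at most $L-k$ points of $W$ lie in $(2,5)^d$.

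All balls below are taken in the maximum norm. The open balls of radius $\delta/2$ about the points of $P$ are disjoint and lie in $(2,5)^d$. Call $p\in P$ *vacant* if its ball contains no point of $W$. The number $v$ of vacant points is at least $k$. Choose one point of $W$ from each of the other $L-v$ balls. Let $W_1$ be the set of chosen points and $W_2=W\setminus W_1$. Then $\#W_2\le v$.

Call a vacant point *crowded* if, for some $r\ge\delta/2$, the closed ball of radius $r$ about it contains more than $2(8r/\delta)^d$ points of $W_2$. Pick one such ball for each crowded point. By the Vitali covering lemma, there is a disjoint subfamily, with radii $r_i$, whose threefold enlargements cover all crowded points.

A closed ball of radius $\rho$ contains at most $(2\rho/\delta+1)^d$ points of $P$. So the number of crowded points is at most

$$\sum_i(8r_i/\delta)^d\le\tfrac12\#W_2\le v/2.$$

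The set $S$ of vacant points that are not crowded therefore has at least $k/2$ elements.

Let $p\in S$. No other point of $P\cup W$ is at distance less than $\delta/2$ from $p$. For $r\ge\delta/2$, the closed ball of radius $r$ about $p$ contains

- at most $(4r/\delta)^d$ points of $P$;
- at most $(6r/\delta)^d$ points of $W_1$, since these correspond to distinct points of $P$ within distance $2r$ of $p$;
- at most $2(8r/\delta)^d$ points of $W_2$.

As $d\ge2$, the total is at most $(16r/\delta)^d$. Thus $p$ is $h$-isolated in $P\cup W$, where

$$h=\delta/16=L^{-1/d}/48.$$

Now apply Lemma 1 to the zero function and the network $u=G-N\in\Phi_{2L}$, obtaining $\widetilde u$. For $y\in\Delta$ and $s\ge1$, the point $y/s$ lies in $Q$. A term of $\widetilde u$ whose hyperplane passes through the origin is constant along this ray. Every other nonconstant term has a hyperplane $\{z\cdot x=1\}$ with $z\in P\cup W$. Outside that hyperplane it is a constant plus a multiple of $H(z\cdot x-1)$.

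So there is a set $Z\subset P\cup W$ such that, for each $y$ and all but finitely many $s\ge1$,

$$\widetilde u(y/s)=u_0(y)+U(y,s),\qquad U(y,s)=\sum_{z\in Z}c_zH(z\cdot y-s),$$

where $|c_z|\le2\|u\|$. Since $U(y,s)=0$ for large $s$, we have $|u_0(y)|\le\|u\|$. Hence $|U|\le2\|u\|$ almost everywhere on $\Delta\times[1,\infty)$.

For $p\in S$, the hyperplane $\{p\cdot x=1\}$ meets the interior of $Q$ and is not a hyperplane of $N$. So $p\in Z$ and $c_p=1$. Finally, $\#Z\le2L\le h^{-d}$. Lemma 3, with $A=2\|u\|$, gives $\|u\|\ge c\sqrt{kh}$, as required. ∎

**Proof of Theorem 1.** We know that $\Lambda_L(X)\ge1$. This also settles the case $n\le3$, so let $n\ge4$.

The reflection $x\mapsto(1,\dots,1)-x$ preserves $Q$ and $\Phi_L$. We may therefore assume that

$$X'=\{x\in X:x_1+\dots+x_d\ge\tfrac12\}$$

has $n'\ge n/2$ points. Every corner neuron is constant on $X'$.

Divide $[3,4]^d$ into $\lceil L^{1/d}\rceil^d$ equal cubes and take $L$ of their centres. Their mutual distances are at least $\frac12L^{-1/d}$. A small perturbation gives a set $P$ as in Proposition 1 with no $d+1$ points on a common affine hyperplane. Let $G$ be given by (4).

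No $x$ satisfies $p\cdot x=1$ for more than $d$ points $p\in P$. By compactness, there is $\eta>0$ such that no $x\in Q$ satisfies $|p\cdot x-1|\le\eta$ for more than $d$ of them. In (4), replace $H$ by a continuous function with values in $[0,1]$ that agrees with $H$ outside $[-\eta,\eta]$. The resulting continuous function is within $d$ of $G$.

A further small perturbation gives $f\in C(Q)$ whose values on $X'$ are linearly independent over $\mathbb Q$, and which satisfies

$$E_L(f)\le\|f-G\|\le d+1.$$

Let $K$ be admissible and let $N$ satisfy (2) for this $f$. Suppose $N$ has exactly $k$ neurons that are not corner neurons. Then the vector $f|_{X'}$ lies in the real span of $k+1$ vectors with entries in $\{0,1\}$. If $k+1<n'$, some nonzero rational vector is orthogonal to this span, which contradicts the choice of $f$. Hence $k\ge n'-1\ge n/4$.

Proposition 1 now gives

$$c\sqrt\kappa\le\|G-N\|\le\|G-f\|+\|f-N\|\le(d+1)(1+K)\le2(d+1)K.$$

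This proves the theorem. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

We use two known results, both for $d\ge2$.

**Lemma 4** ([9,11]; in this form, [16, Theorem 2] with $k=0$, after an affine change of variables). *Let $g$ be a finite convex combination of functions $H(\ell_i)$, where the $\ell_i$ are affine and their zero hyperplanes meet $Q$. For every $m\ge1$ there is $g_m\in\Phi_m$ with $\|g-g_m\|\le Cm^{-\frac12-\frac1{2d}}$.*

**Lemma 5** ([4]; see [12, Chapter 5]). *From any $m$ points of $\mathbb R^d$ one can form $\lfloor m/2\rfloor$ disjoint pairs such that every closed half-space splits at most $Cm^{1-1/d}$ of them. Here a pair is split if exactly one of its points lies in the half-space.*

Let $R_1$ and $R_2$ be the two quantities in the minimum in (3), and put $R=\min\{R_1,R_2\}$. Since $(\log L)/\kappa\le L^2$ and $L\ge2$, we have $R\ge\frac12$.

**Lemma 6.** *Let $L\ge2n$, and let $M=\sum_{i=1}^mc_iH(\ell_i)$, where $m\le L$, $0<|c_i|\le1$, and the $\ell_i$ are as in Lemma 1(a). Then there is $M'\in\Phi_{L-n}$ with $\|M-M'\|\le CR$.*

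**Proof.** We may assume $m>L-n$. If $n=1$, delete one term. So let $n\ge2$.

*The bound $CR_1$.* Take $\min\{m,2n\}$ of the terms and separate them by the sign of the coefficient. Each group has total weight at most $2n$. By Lemma 4, each can be replaced by $\lfloor n/2\rfloor$ neurons with error at most $Cn^{\frac12-\frac1{2d}}$. The new width is at most $\max\{m-2n,0\}+n\le L-n$.

*The bound $CR_2$.* We have $R_2\ge\sqrt{\kappa\log L}$, because $\log(1+t)\le t$. If $L<20n$, it follows that $R_1\le CR_2$, and we are done. Let $L\ge20n$.

At least half of the coefficients have the same sign, say positive. For these terms write $\ell_i(x)=1-a_i\cdot(x-o)$, and apply Lemma 5 to the points $a_i$. Since $m>19L/20$, we obtain $\nu\ge L/5$ disjoint pairs. For each $x$, at most $CL^{1-1/d}$ of these pairs $\{i,j\}$ have $H(\ell_i(x))\ne H(\ell_j(x))$.

Select each pair independently with probability $4n/\nu\le20n/L$. For a selected pair $\{i,j\}$, replace $c_iH(\ell_i)+c_jH(\ell_j)$ by

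$$(c_i+c_j)H(\ell_i)\quad\text{with probability }\frac{c_i}{c_i+c_j},$$

and by $(c_i+c_j)H(\ell_j)$ otherwise. These choices are also independent. Call the result $M'$.

The number of selected pairs has mean $4n$ and variance at most $4n$. By Chebyshev's inequality it is less than $n$ with probability at most $4/(9n)<\frac12$. Outside this event, $M'\in\Phi_{L-n}$.

Fix $x$ and put $Y=M'(x)-M(x)$. This is a sum of independent variables, one for each pair, of mean zero and modulus at most $1$. A summand vanishes unless its pair is selected and the two neurons differ at $x$. So the variances add up to at most $(20n/L)\,CL^{1-1/d}\le C\kappa$.

A variable $\zeta$ with $\mathbb E\zeta=0$ and $|\zeta|\le1$ satisfies, for $\lambda>0$,

$$\mathbb Ee^{\lambda\zeta}\le1+(e^\lambda-1-\lambda)\,\mathbb E\zeta^2\le\exp\bigl((e^\lambda-1)^2\,\mathbb E\zeta^2\bigr).$$

Taking $\lambda=\log\bigl(1+\sqrt{(\log L)/\kappa}\bigr)$, we get $\mathbb Ee^{\pm\lambda Y}\le L^C$.

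The variable $Y$ depends on $x$ only through the vector $(H(\ell_i(x)))_{i\le m}$. This vector takes at most $CL^d$ values, because an arrangement of $L$ hyperplanes has at most $CL^d$ faces. Markov's inequality and a union bound show that, for a sufficiently large constant $C$,

$$\|M-M'\|\le C(\log L)/\lambda=CR_2$$

with probability greater than $\frac12$. Some outcome therefore has both required properties. ∎

**Proof of Theorem 2.** Let $E_L(f)>0$, and choose $N\in\Phi_L$ with $e=\|f-N\|\le2E_L(f)$. Take $\widetilde N$ from Lemma 1 and apply Lemma 6 to $M=(\widetilde N-c_0)/(2e)$. The function $N_1=c_0+2eM'$ satisfies

$$\|f-N_1\|\le e+CRe\le CR\,E_L(f).$$

We finish with the usual staircase correction. Choose $w$ that takes distinct inner products with the nodes, and number them $x^1,\dots,x^n$ so that $t_j=w\cdot x^j$ increases. Put $r_j=f(x^j)-N_1(x^j)$ and

$$N_2(x)=r_1+\sum_{j=2}^n(r_j-r_{j-1})H(w\cdot x-t_j).$$

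Then $N_2(x^j)=r_j$, and $N_2$ takes no values other than the $r_j$. Hence $N_1+N_2$ interpolates $f$ on $X$, with error at most $2\|f-N_1\|$. The two constant terms combine into one neuron, so its width is at most $(L-n)+(n-1)+1=L$. This proves (3).

The last assertion of the theorem follows from $\log(1+t)\ge t/(1+t)$. ∎

**Proof of Corollary 1.** Parts (i), (iii) and (iv) follow by substitution in Theorems 1 and 2. Under the hypothesis of (ii), we have $1/\kappa\ge L^{\varepsilon/(d(d+1))}$. Since $L\ge2$, the denominator in (3) is then at least $c\varepsilon\log L$. ∎

### A.5. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Let $K>2$ and $E_L(f)>0$. Choose $N\in\Phi_L$ with $e=\|f-N\|\le\frac K2E_L(f)$. The breakpoints of $N$ divide $[0,1]$ into at most $L+1$ closed intervals. By continuity, $f$ oscillates by at most $2e$ on each.

Join adjacent intervals in pairs. This leaves at most $\lfloor L/2\rfloor+1$ intervals, on each of which the oscillation is at most $4e$. Taking the midpoint of the range of $f$ on each gives a right-continuous step function within $2e$ of $f$.

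For each node $x_j$, change its value to $f(x_j)$ on $[x_j,x_j+\eta)\cap[0,1]$. For small $\eta>0$ the error remains at most $2e$. The new function interpolates $f$ and has at most $\lfloor L/2\rfloor+2n$ jumps. Including the constant term, it uses at most $\lfloor L/2\rfloor+2n+1\le L$ neurons. So every $K>2$ is admissible.

For the lower bound, take nodes $x_1<x_2<x_3$ and points $t_0<\dots<t_L$ in $(x_1,x_2)$. Let $f(t_j)=-1$ for even $j$ and $f(t_j)=3$ for odd $j$, with $f$ linear in between. Let $f=-1$ on $[0,t_0]$. On $[t_L,1]$, let $f$ move towards the value $1$ with slope $\pm1$.

The function $f$ crosses the level $1$ exactly $L$ times. A network of width $L$ that switches between $0$ and $2$ at these crossings shows that $E_L(f)\le1$.

Suppose $N\in\Phi_L$ interpolates $f$ and $\|f-N\|<2$. Then the values $N(t_j)$ lie alternately below and above $1$, and $N(x_2)\ne N(x_3)$. So $N$ changes value at least $L+1$ times along $t_0,\dots,t_L,x_2,x_3$. This is impossible, since each neuron changes value at most once. Hence every admissible $K$ is at least $2$. ∎

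**Proof of Theorem 4.** Suppose that some $K$ is admissible. Let $x'\ne x''$ be nodes with $x'$ interior, and put $x(t)=x'+t(x''-x')$. There is $a>0$ such that $x(t)\in Q$ for $-a\le t\le1$. Choose an affine function $\ell$ on $\mathbb R^d$ with $\ell(x(t))=t$.

Among all univariate networks of width $L$, choose $g$ with a zigzag $t_0<\dots<t_m$ of the greatest possible length. Then $m\ge1$. Replacing $g$ by $-g$ if necessary, assume $g(t_m)>g(t_{m-1})$. By maximality, $g(t)\ge g(t_m)$ for all $t>t_m$. Put

$$\eta=\min_j|g(t_j)-g(t_{j-1})|,\qquad\varepsilon=\frac{\eta}{3(K+1)}.$$

Since $\sigma$ is sigmoidal, $g$ has a finite limit at $+\infty$. An increasing affine change of variable preserves the width. By compressing the zigzag towards the point $-a/2$, we may therefore assume that

$$-a\le t_0<\dots<t_m<0,\qquad|g(0)-g(1)|<\varepsilon.$$

Take a continuous $\chi:Q\to[0,1]$ with $\chi(x')=1$ and $\chi(x'')=0$. Set $f=g\circ\ell+\varepsilon\chi$. Then $f$ is continuous and $E_{\sigma,L}(f)\le\varepsilon$. Let $N$ satisfy (2). The function $g_1(t)=N(x(t))$ is a univariate network of width $L$, and

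$$|g_1-g|\le(K+1)\varepsilon=\eta/3\quad\text{on }[-a,1].$$

The sequence $t_0,\dots,t_{m-1},0$ is a zigzag for $g$ whose differences have modulus at least $\eta$, and its last difference is positive. It is therefore a zigzag for $g_1$ with the same signs. Interpolation gives

$$g_1(1)-g_1(0)=g(1)-g(0)-\varepsilon<0.$$

Appending the point $1$ produces a zigzag of length $m+1$ for $g_1$, contrary to the choice of $m$. ∎
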